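\documentclass{amsart}
\usepackage{amssymb,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}

\begin{document}

\title[Limits of on-line sampling]{Limits of on-line sampling for numerical differentiation with uncorrelated noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A function with $\|f''\|_{L^2(0,1)}\le1$ is observed $N$ times, and the noise is only known to be uncorrelated, with mean zero and variance one. On a grid, the Tikhonov algorithm of Zhang, Cheng and Zhong recovers $f$ and $f'$ with uniform errors $O_p(N^{-3/10})$ and $O_p(N^{-1/10})$. We ask how far these rates can be improved when the observation points are chosen deterministically from the earlier data.
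For $f'$ and any fixed number $R$ of stages, the optimal uniform error has exact order $N^{-\kappa/(8\kappa+2)}$, where $\kappa=R$ if the histogram of the points must stay bounded and $\kappa=2^R-1$ otherwise. The exponent tends to $1/8$, its value for independent Gaussian noise.
For $f$ and a bounded histogram, the Gaussian exponent $3/8$ is out of reach: no number of stages gives an error of smaller order than $N^{-4/11}$. In this setting two stages give exactly $N^{-1/3}$, and an example with more stages reaches $N^{-11/32}$ up to logarithms.
\end{abstract}

\maketitle

\section{Introduction}

Let $f$ be an unknown function on $[0,1]$, observed at the times $i=1,\dots,N$ in the form
\begin{equation}\label{model}
y_i=f(x_i)+\eta_i,\qquad \E[\eta_i]=0,\qquad \E[\eta_i\eta_j]=\delta_{ij}.
\end{equation}
Nothing else is assumed about the noise. The task is to recover $f$ and $f'$ in the uniform norm, given that $\|f''\|_{L^2(0,1)}\le1$.

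Uncorrelated noise is a traditional assumption in spline smoothing \cite{CW,Rag}. Under it, Zhang, Cheng and Zhong \cite{ZCZ} analyse an on-line Tikhonov algorithm on a small spline space. When the histogram of the points, which they call the indicator function, is bounded above and below, they obtain the $L^2$ rates $N^{-2/5}$ for $f$ and $N^{-1/5}$ for $f'$. These are optimal even for Gaussian noise. Their estimates also yield the uniform rates $N^{-3/10}$ and $N^{-1/10}$ (Remark \ref{tikh}). Here there is room for improvement, because for independent Gaussian noise on a grid the optimal uniform rates are $(\log N/N)^{3/8}$ and $(\log N/N)^{1/8}$; see \cite{Nem,Stone}. Uniform bounds are also known for martingale differences with more than two moments \cite{CC} and for independent errors with two moments \cite{BG}. Dependent errors with a random design are treated in $L^2$ in \cite{Yang}.

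An on-line algorithm sees $y_1,\dots,y_{i-1}$ before the next measurement, so it is natural to let it choose $x_i$. For bounded deterministic noise this gains at most a factor two on a convex symmetric class \cite{Pla}. For independent Gaussian noise it does not improve the $L^2$ rate on H\"older classes \cite{CWN}. We know of no published answer under \eqref{model}, where two difficulties arise. First, the noise can imitate a bump of $f$ at a random place, and it can repeat the imitation when the place is measured again. Second, at a time selected from the data, the noise need not be small or centred.

We study deterministic designs with $R$ stages. For the derivative and fixed $R$, the optimal error has exact order
\[
N^{-\kappa/(8\kappa+2)},\qquad
\kappa=\begin{cases}R&\text{if the indicator function must be bounded above},\\ 2^R-1&\text{without this restriction}.\end{cases}
\]
The case $R=1$ is the elementary baseline attained by \cite{ZCZ}. Every further stage gains a power of $N$, even if only the order of the measurements may change, and the exponent tends to the Gaussian value $1/8$.

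The function itself behaves differently. If the indicator function is bounded above, as in \cite[Theorem 3.16]{ZCZ}, every deterministic on-line design has error at least $cN^{-4/11}$, whatever the number of stages. Under the same restriction, two stages give exactly $N^{-1/3}$. This is not the limit: if the order of the measurements is computed from checksums of earlier estimates, the error drops to $N^{-11/32}$ up to logarithms. We do not close the gap between $11/32$ and $4/11$.

Several ingredients have precedents. Repeated screening is the principle of distilled sensing \cite{HCN}, and the number $2^R-1$ comes from the recursion known from parallel maximum finding \cite{Val}. Lemma \ref{hall} is a standard concentrator construction \cite{Pin}. The use of Bessel's inequality for adaptive queries follows \cite{OS}. The checksums combine the syndrome of a Hamming code with the sketching methods of \cite{AMS,IW}.

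Section \ref{form} defines the designs and gives the algorithm. Section \ref{theory} contains the convergence rates and both lower bounds. Section \ref{example} presents the example, and Section \ref{concl} concludes.

\section{Formulation of the problem}\label{form}

\subsection{On-line designs and the indicator function}

Put $\mathcal F=\{f\in W^{2,2}(0,1):\|f''\|_{L^2}\le1\}$. A noise law is \emph{admissible} if it satisfies \eqref{model}. For an integer $M$, let $I_1,\dots,I_M$ be the cells of the uniform partition of $[0,1]$, and let $N_J$ count the indices $i$ with $x_i\in I_J$. The indicator function of \cite{ZCZ} equals $MN_J/N$ on $I_J$. Fix a constant $\beta\ge2$.

\begin{definition}
An \emph{on-line design} consists of Borel rules $x_i=X_i(y_1,\dots,y_{i-1})$, with no external randomness. It has \emph{$R$ stages} if the times are split in advance into $R$ consecutive blocks and each $x_i$ depends only on the data from earlier blocks. We distinguish two settings.
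\begin{itemize}
\item[(H)] The design must satisfy $\max_J MN_J/N\le\beta$ for all data and all $M\le N^{1/3}$. We put $\kappa_t=t$.
\item[(U)] The design is unrestricted. We put $\kappa_t=2^t-1$.
\end{itemize}
In either setting, $\kappa=\kappa_R$. For $r\in\{0,1\}$ the optimal error is
\[
\mathcal E_r(N,R)=\inf\sup\big(\E\|\hat f_r-f^{(r)}\|_\infty^2\big)^{1/2}.
\]
The infimum is over the $R$-stage designs and all estimators $\hat f_r$. The supremum is over all pairs of $f\in\mathcal F$ and an admissible noise law.
\end{definition}

The value $R=N$ allows every on-line design. Throughout, $N$ is sufficiently large. The constants in $\lesssim$ and $\asymp$ may depend on $\beta$ and, when it is fixed, on $R$.

\subsection{Local coefficients and time slots}

Let $Q\in[\sqrt N,2\sqrt N]$ be a power of two and let $G=\{(\nu-\frac12)/Q:1\le\nu\le Q\}$. For a power of two $m\le N^{1/4}$, \emph{level $m$} consists of the $m$ cells of length $1/m$. On a cell $I$ we use the root mean square norm $|\cdot|$ over $G\cap I$. Let $p_I$ be the best linear approximation of $f$ in this norm. Let $d_I$ equal $p_{I'}-p_I$ on each half $I'$ of $I$, and zero outside $I$. Thus $d_I$ is the projection of $f$ onto a two-dimensional space orthogonal to the linear functions. Derivatives of such functions are taken piecewise, and every element $d$ of this space satisfies $\|d^{(r)}\|_\infty\lesssim m^r|d|$.

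On $I$, the $r$-th derivative of the linear Taylor remainder of $f$ is at most $m^{r-3/2}\|f''\|_{L^2(I)}$. For $f\in\mathcal F$ this gives $\|(f-p_I)^{(r)}\|_{L^\infty(I)}\lesssim m^{r-3/2}$ and
\begin{equation}\label{energy}
\sum_{I\text{ of level }m}|d_I|^2\le m^{-3}.
\end{equation}
Given a power of two $M\le N^{1/4}$, we estimate $f$ by $\hat f=\tilde p+\sum_{m<M}\sum_I\tilde d_I$. Here $\tilde p$ is the least squares line from $\lfloor N/4Q\rfloor$ sweeps through $G$, and the $\tilde d_I$ are constructed below. Write $e_m^2=\E\max_I|\tilde d_I-d_I|^2$, with the maximum taken over level $m$. The sum of the $d_I$ telescopes, so
\begin{equation}\label{total}
\big(\E\|\hat f^{(r)}-f^{(r)}\|_\infty^2\big)^{1/2}\lesssim N^{-1/2}+M^{r-3/2}+\sum_{m<M}m^re_m .
\end{equation}

A \emph{slot} for level $m$ is a block of $\ell$ consecutive times, fixed in advance, where $\ell$ is a multiple of $Q/m$. Prescribed lengths are rounded down to such multiples. To measure $I$ in a slot, we sweep repeatedly through $G\cap I$ from left to right, average the sweeps and project. In orthonormal coordinates the result is $\hat d_I=d_I+z$. The vector $z\in\mathbb R^2$ is a linear function of the noise which \emph{depends on the slot but not on the cell measured there}. Its coordinates have variance $1/\ell$, and different slots have uncorrelated $z$. The times in unused slots are spent running cyclically through $G$.

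\subsection{Algorithm}

The algorithm repeatedly shortens a list of suspicious cells. If it measured them in their natural order, the slot of a true bump would depend on the earlier noise, and the later noise could erase the bump. We therefore allow each cell only a few slots.

\begin{lemma}\label{hall}
For $1\le k\le m$ there are sets $\Gamma(1),\dots,\Gamma(m)\subset\{1,\dots,4k\}$, each with at most $D=4+\lceil\log_4(m/k)\rceil$ elements, such that any $k$ of them have distinct representatives.
\end{lemma}

\begin{proof}
Form each set from $D$ independent uniform elements. If Hall's condition fails, then some $s\le k$ of the sets lie in a set of size $s$. The probability of this is at most
\[
\sum_{s=1}^k\binom ms\binom{4k}s\Big(\frac s{4k}\Big)^{sD}
\le\sum_{s=1}^k\Big[\frac{e^2m}{4k}\Big(\frac s{4k}\Big)^{D-2}\Big]^s
\le\sum_{s\ge1}\Big(\frac{e^2}{64}\Big)^s<1.\qedhere
\]
\end{proof}

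\begin{algorithm}[H]
\caption{Screening of one level in $R$ stages}\label{alg}
\begin{algorithmic}[1]
\Require A level $m$, a budget $n\in[N^{3/4},N]$, and the setting (H) or (U).
\Ensure Estimates $\tilde d_I$ for the cells of level $m$.
\State Put $k=\min\{m,\lceil\sqrt n/m^2\rceil\}$ and $k_t=\max\{k,\lceil m^{1-\kappa_t/\kappa}\rceil\}$ for $0\le t<R$.
\State For $1\le t\le R$, fix sets $\Gamma_t(I)$ by Lemma \ref{hall} with parameters $k_{t-1}$ and $m$.
\State Put all $k_0=m$ cells on the list.
\For{$t=1,\dots,R$}
\State Reserve $4k_{t-1}$ slots in stage $t$, of length $n/m$ in (H) and $n/k_{t-1}$ in (U).
\State Measure the listed cells $I$ in distinct slots taken from their sets $\Gamma_t(I)$.
\State If $t<R$, keep $k_t$ cells with the largest $|\hat d_I|$ and put $\tilde d_I=0$ for the others.
\EndFor
\State For the cells still listed, let $\tilde d_I$ be the last measurement.
\end{algorithmic}
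\end{algorithm}

\section{Theoretical analysis}\label{theory}

\subsection{Preliminary lemmas}

\begin{lemma}\label{screen}
For $f\in\mathcal F$, admissible noise and fixed $R$, Algorithm \ref{alg} satisfies
\[
e_m^2\lesssim\frac{m^{1+1/\kappa}}n+\Psi(m,n),\qquad
\Psi(m,n)=\min\Big\{\frac{m^2}n,\ \frac{\log(e+mn^{-1/6})}{m\sqrt n}\Big\}.
\]
\end{lemma}

\begin{proof}
Let $z_{t,b}$ be the noise in slot $b$ of stage $t$, and put $Z_t=\sum_b|z_{t,b}|^2$. The value $v_t=\E|z_{t,b}|^2$ is of order $m/n$ in (H) and $k_{t-1}/n\le m/n$ in (U). If $m^3\le\sqrt n$, no cell is dropped and $e_m^2\le\E Z_R\lesssim m^2/n$.

Suppose that $m^3>\sqrt n$, so that $k=\lceil\sqrt n/m^2\rceil$. Put $a^2=1/(m\sqrt n)$. By \eqref{energy}, the set $\mathcal T=\{I:|d_I|>a\}$ has at most $\sqrt n/m^2$ elements. A cell $I$ dropped in stage $t$ satisfies $k_t|\hat d_I|^2\le2m^{-3}+2Z_t$. Whether or not it lies in $\mathcal T$, it follows that
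\[
|d_I|^2\le a^2+\frac{4(m^{-3}+Z_t)}{k_t}+2\sum_{I'\in\mathcal T}\ \sum_{b\in\Gamma_t(I')}|z_{t,b}|^2 .
\]
The double sum runs over a nonrandom set, so its mean is $O(a^2\log(em/k))$. Also $m^{-3}/k_t\le a^2$. The cells that are never dropped have squared error at most $Z_R$. Hence
\begin{equation}\label{stages}
e_m^2\lesssim a^2\log\frac{em}k+\sum_{t<R}\frac{k_{t-1}v_t}{k_t}+k_{R-1}v_R .
\end{equation}

Let $h_t=m^{1-\kappa_t/\kappa}$, so that $h_R=1$. If $k_{t-1}=k$, the term of \eqref{stages} belonging to stage $t\le R$ is $O(km/n)=O(a^2+m/n)$. Otherwise $k_{t-1}\le2h_{t-1}$. Since $h_{t-1}/h_t=m^{1/\kappa}$ in (H) and $h_{t-1}^2/h_t=m^{1+1/\kappa}$ in (U), the term is then $O(m^{1+1/\kappa}/n)$. Finally, $m/k\le(mn^{-1/6})^3$.
\end{proof}

The next two lemmas serve to construct unfavourable noise.

\begin{lemma}\label{mix}
Let $\zeta$ be a random vector in $\mathbb R^N$ with $\Sigma=\E[\zeta\zeta^\top]\preceq2\mathbb I$. Then there is admissible noise which equals $\zeta$ on an independent event of probability $1/4$.
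\end{lemma}

\begin{proof}
Take $\zeta$, $-\zeta$, or a centred Gaussian vector with covariance $2\mathbb I-\Sigma$, with probabilities $1/4$, $1/4$ and $1/2$.
\end{proof}

\begin{lemma}[Schur test]\label{schur}
Let $u$ be a bounded random vector with nonnegative entries and mean $\mu$. Let $\mathcal G=\{\langle u,\mu\rangle\le\tau\}$, where $\tau>0$. Then $\E[\langle w,u\rangle^2\mathbf 1_{\mathcal G}]\le\tau|w|^2$ for every vector $w$.
\end{lemma}

\begin{proof}
Put $h=\langle w,u\rangle\mathbf 1_{\mathcal G}$ and let $(h',u')$ be an independent copy of $(h,u)$. Since $\langle u,u'\rangle\ge0$ and $2hh'\le h^2+h'^2$,
\[
|\E[hu]|^2=\E[hh'\langle u,u'\rangle]\le\E[h^2\langle u,\mu\rangle]\le\tau\,\E h^2 .
\]
Now use $\E h^2=\langle w,\E[hu]\rangle\le|w|\,|\E[hu]|$.
\end{proof}

We also fix a smooth function $\varphi\ge0$ with support in $(0,1)$ and maximum $1$. For given $M$, the bump $\varphi_J(x)=\varphi(Mx-J+1)$ is supported in $I_J$, and $\|\varphi_J^{(r)}\|_\infty\ge M^r$ for $r=0,1$.

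\subsection{Convergence rates with a fixed number of stages}

\begin{theorem}\label{upper}
Fix $R\ge1$. In both settings,
\[
\mathcal E_1(N,R)\lesssim N^{-\kappa/(8\kappa+2)},\qquad
\mathcal E_0(N,R)\lesssim N^{-3\kappa/(8\kappa+2)}+N^{-1/3}.
\]
In (H) the points and their multiplicities can be fixed in advance, so that only their order depends on the data.
\end{theorem}

\begin{proof}
Take a power of two $M\asymp N^{\kappa/(4\kappa+1)}$. Run Algorithm \ref{alg} for all levels $m<M$ within the same $R$ stages, with budgets
\[
n_m=cN\big[(m/M)^{1/2}+\min\{\xi,\xi^{-1}\}^{1/2}\big],\qquad\xi=mN^{-1/6}.
\]
Choose the constant $c$ so that $5R\sum_mn_m\le N/4$. Together with $\tilde p$, this takes at most $N/2$ steps. In (H) each point of $G$ is visited at most $N/(2Q)+1$ times. We use the remaining steps, in the last stage, to raise each count to a prescribed value $\lfloor N/Q\rfloor$ or $\lceil N/Q\rceil$. For $M'\le N^{1/3}$ cells, the indicator function is then at most $(1+M'/Q)(1+Q/N)\le2$.

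Insert Lemma \ref{screen} into \eqref{total}. Since
\[
m^{2r+1+1/\kappa}/n_m\lesssim(m/M)^{1/2}M^{2r-3},
\]
the first terms contribute $O(M^{r-3/2})$. Next, $\Psi(m,n_m)\lesssim N^{-2/3}\xi^{3/2}$ for $\xi\le1$, and $\Psi(m,n_m)\lesssim N^{-2/3}\xi^{-3/4}\log(e+\xi)$ for $\xi>1$. For $r=0$ these terms therefore contribute $O(N^{-1/3})$. For $r=1$ we use
\[
m^2\Psi(m,n_m)\lesssim(m/M)^{3/4}MN^{-1/2}\log N\lesssim(m/M)^{3/4}M^{-1},
\]
which gives a contribution $O(M^{-1/2})$.
\end{proof}

\begin{theorem}\label{lower}
Fix $R\ge1$ and $r\in\{0,1\}$. In both settings there is $c>0$ such that, for every $R$-stage design and every estimator, some $f\in\mathcal F$ and some admissible noise satisfy
\[
\PP\big(\|\hat f_r-f^{(r)}\|_\infty\ge cN^{-(3-2r)\kappa/(8\kappa+2)}\big)\ge\tfrac15 .
\]
\end{theorem}

\begin{proof}
Let $M=\lceil N^{\kappa/(4\kappa+1)}\rceil$, $B=30R$ and $A=(M/B)^{1/\kappa}$. Put
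\[
s_t=MA^{-\kappa_t},\qquad p_t=4s_t/s_{t-1}\le\tfrac12,\qquad a=c_0M^{-3/2}.
\]
Thus $s_0=M$ and $s_R=B$. Let $f=a\varphi_{J_0}$ with $J_0$ uniform. This function lies in $\mathcal F$ if $c_0$ is small. Call a cell \emph{heavy} in stage $t$ if it receives more than $\nu_t$ points in that stage, where $\nu_t=\beta N/M$ in (H) and $\nu_t=BN/s_{t-1}$ in (U). There are no heavy cells in (H), and at most $s_{t-1}/B$ in (U).

Start with $S_0=\{1,\dots,M\}$. In stage $t$ give the answers
\[
y_i=a\sum_{J\in S_{t-1}}\xi_{t,J}\,\varphi_J(x_i).
\]
Here $\xi_{t,J_0}=1$, and $\xi_{t,J}=0$ for heavy $J\ne J_0$. The other $\xi_{t,J}$ are drawn independently, with value $1$ with probability $p_t$ and value $-p_t/(1-p_t)$ otherwise. Put $S_t=\{J\in S_{t-1}:\xi_{t,J}=1\}$.

Let $\zeta_i=y_i-f(x_i)$. Given $J_0$ and the earlier stages, the part of $\zeta$ in stage $t$ has mean zero. Because the bumps have disjoint supports, its covariance has norm at most
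\[
2p_t\nu_ta^2\le8\max\{\beta,B\}\frac{Na^2}{MA}\le1
\]
for small $c_0$. In (U) we have used $\kappa_t=2\kappa_{t-1}+1$. Hence $\E[\zeta\zeta^\top\mid J_0]\preceq\mathbb I$.

The history $(\xi_{t',J})_{t'\le t}$ determines the data up to stage $t$ and the points of the next stage. Call it \emph{regular} if no cell has shown the value $1$ while heavy and $|S_{t'}|\ge s_{t'}$ for all $t'\le t$. A regular history has the same probability under every $J_0\in S_t$, and probability zero under the other values. Given such a history, $J_0$ is therefore uniform on $S_t$.

Suppose that the history is regular up to stage $t-1$. Then $J_0$ is heavy in stage $t$ with probability at most $1/B$. At least $s_{t-1}/2$ other cells of $S_{t-1}$ are not heavy. The number of them that survive is binomial with mean at least $2s_t\ge2B$. By Chebyshev's inequality it is below $s_t$ with probability at most $2/B$. So the full history is regular with probability at least $1-3R/B=0.9$.

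The functions $a\varphi_J^{(r)}$ have mutual distances at least $aM^r$, and a regular history leaves at least $30$ of them equally likely. Thus the error is at least $aM^r/2$ with probability at least $0.87$. This remains true for some fixed value of $J_0$. Lemma \ref{mix} completes the proof.
\end{proof}

\begin{corollary}
For fixed $R$, we have $\mathcal E_1(N,R)\asymp N^{-\kappa/(8\kappa+2)}$ in both settings. Moreover $\mathcal E_0(N,1)\asymp N^{-3/10}$, and in (H) we have $\mathcal E_0(N,2)\asymp N^{-1/3}$.
\end{corollary}

\begin{remark}\label{tikh}
Let $e_N$ be the error of the algorithm of \cite{ZCZ} with equidistant points and $M\asymp N^{1/5}$ knots. Theorem 3.16 and Corollaries 3.9 and 3.15 of that paper give $\|e_N\|_{L^2}=O_p(M^{-2})$ and $\|e_N''\|_{L^2}=O_p(1)$. The Sobolev embedding on cells of length $1/M$ yields
\[
\|e_N^{(r)}\|_\infty\lesssim M^{r+1/2}\|e_N\|_{L^2}+M^{r-3/2}\|e_N''\|_{L^2}=O_p(N^{-(3-2r)/10}).
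\]
So that algorithm has the best uniform rates available with one stage.
\end{remark}

\subsection{A lower bound for any number of stages}

The exponent of Theorem \ref{lower} for $f$ tends to $3/8$. To exclude this limit we use noise that never contradicts itself: all the data will be Gaussian observations of a function which differs from $f$ on one random cell. The danger is that the design might measure this cell at predictable times, which would make the noise correlated. The next lemma limits this predictability.

Fix an on-line design in (H), an integer $M\le N^{1/3}$ and $a>0$. For $\theta\in[-a,a]^M$ let $f_\theta=\sum_J\theta_J\varphi_J$. Let $\PP_\theta$ be the law of the data when $f=f_\theta$ and the errors $Z_i$ are independent centred Gaussians of variance $1/2$. Let $\theta^J$ be $\theta$ with the sign of $\theta_J$ reversed. Define vectors in $\mathbb R^N$ by
\[
F_J(\theta)=\big(\PP_\theta(x_i\in I_J)\big)_{i\le N},\qquad
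\mu(\theta)=\frac1M\sum_JF_J(\theta^J).
\]

\begin{lemma}\label{key}
If $\theta$ is uniform on $[-a,a]^M$, then
\[
\E|\mu(\theta)|^2\le\tau:=\frac N{M^2}+\frac{8\beta a^2N^2}{M^3}.
\]
\end{lemma}

\begin{proof}
The density of $\PP_\theta$ is $\pi^{-N/2}\exp(-\sum_i(y_i-f_\theta(x_i))^2)$. For an event $E$ determined by the data, differentiation in $\theta_K$ gives
\[
\partial_K\PP_\theta(E)=\E_\theta[\mathbf 1_ES_K],\qquad S_K=2\sum_iZ_i\varphi_K(x_i).
\]
The point $x_i$ is determined before $Z_i$, and the bumps have disjoint supports. Hence the $S_K$ are orthogonal, and (H) gives $\E_\theta S_K^2\le2\beta N/M$. By Bessel's inequality,
\[
\sum_K(\partial_K\PP_\theta(E))^2\le\frac{2\beta N}M\,\PP_\theta(E).
\]
Summing over the events $\{x_i\in I_J\}$, we obtain $\sum_{J,K}|\partial_KF_J|^2\le2\beta N^2/M$.

Put $D_{JK}=F_J(\theta^K)-F_J(\theta)$. The Cauchy--Schwarz inequality in the variable $\theta_K$ gives $\E|D_{JK}|^2\le4a^2\E|\partial_KF_J|^2$. Therefore
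\begin{equation}\label{dirichlet}
\sum_{J,K}\E|D_{JK}|^2\le8\beta a^2N^2/M .
\end{equation}
The substitution $\theta\mapsto(\theta^J)^K$ preserves the uniform law, so
\begin{align*}
M^2\,\E|\mu(\theta)|^2&=\sum_{J,K}\E\langle F_J(\theta^K),F_K(\theta^J)\rangle\\
&=\sum_{J,K}\E\langle F_J(\theta)+D_{JK},\,F_K(\theta)+D_{KJ}\rangle .
\end{align*}
Exactly one cell is measured at each time. Thus $\sum_JF_J=(1,\dots,1)$, and $\sum_JD_{JK}=0$ for every $K$. The mixed terms vanish, and we are left with
\[
M^2\,\E|\mu(\theta)|^2=N+\sum_{J,K}\E\langle D_{JK},D_{KJ}\rangle .
\]
The last sum is at most the left side of \eqref{dirichlet}.
\end{proof}

\begin{theorem}\label{barrier}
There is $c=c(\beta)>0$ such that, for every on-line design in (H) and every estimator, some $f$ with $\|f''\|_\infty\le1$ and some admissible noise satisfy
\[
\PP\big(\|\hat f_0-f\|_\infty\ge cN^{-4/11}\big)\ge\tfrac15 .
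\]
In particular, $\mathcal E_0(N,N)\gtrsim N^{-4/11}$ in (H).
\end{theorem}

\begin{proof}
Take $M=\lceil N^{2/11}\rceil$ and $a=c_0M^{-2}$. For small $c_0$ we have $\|f_\theta''\|_\infty\le1$ and
\[
a^2\tau=c_0^2NM^{-6}+8\beta c_0^4N^2M^{-11}\le1/800 .
\]
Given $\theta$, draw $J$ uniformly and draw the data $y$ from $\PP_{\theta^J}$. Then
\[
y_i=f_\theta(x_i)+Z_i+v_i,\qquad v_i=-2\theta_J\varphi_J(x_i).
\]
The vector $u=(\mathbf 1_{x_i\in I_J})_{i\le N}$ has mean $\mu(\theta)$, and $|v_i|\le2au_i$. Put
\[
\mathcal G=\{\langle u,\mu(\theta)\rangle\le100\tau\},\qquad\zeta=(Z+v)\mathbf 1_{\mathcal G}.
\]
Let $w$ be a unit vector. For each fixed $\theta$, Lemma \ref{schur} applied to $(|w_i|)_{i\le N}$ gives
\[
\E\langle w,\zeta\rangle^2\le2\,\E\langle w,Z\rangle^2+2\cdot4a^2\cdot100\tau\le2 .
\]
On $\mathcal G$, induction on $i$ shows that the design run with the function $f_\theta$ and the noise $\zeta$ produces exactly the data $y$.

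Now let $\theta$ be uniform. Lemma \ref{key} and Markov's inequality give $\PP(\mathcal G)\ge0.99$. Put $\omega=\theta^J$. The pair $(\omega,y)$ is independent of $J$, and the true function is $f_{\omega^J}$. The functions $f_{\omega^K}$ with $|\omega_K|\ge a/100$ have mutual distances at least $a/50$. So at most one of them is closer than $a/100$ to $\hat f_0$. Since $\PP(|\omega_J|<a/100)=0.01$,
\[
\PP\big(\mathcal G\text{ and }\|\hat f_0-f_\theta\|_\infty\ge a/100\big)\ge0.98-1/M\ge0.9 .
\]
Fix a value of $\theta$ for which this holds, and apply Lemma \ref{mix}.
\end{proof}

\section{An example that improves on the rate $N^{-1/3}$}\label{example}

The term $N^{-1/3}$ in Theorem \ref{upper} comes from levels on which all coefficients may be large, so that screening discards nothing. Even there the order of the measurements matters. We arrange that a wrongly estimated cell tends to be measured again in slots that depend only on $f$. The algorithm does not know these slots, but the noise in them is controlled by \eqref{model}.

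Let $\lambda=\lceil\log_2N\rceil$. The symbol $\Lambda$ stands for a fixed power of $\lambda$, which may change from line to line. For $1\le g\le N$ put $\mathcal Y=(N^{-1}\mathbb Z\cap[-1,1])^g$. The following lemma is proved in Appendix \ref{app}.

\begin{lemma}\label{check}
There is an array with $L$ rows and $P$ columns, $g\le L,P\le\Lambda g$, with the following properties. Each $Y\in\mathcal Y$ determines a map $\pi_Y$ from the positions of the array to $\{0,\dots,g\}$, which takes every nonzero value at most once in each row. Each $\vartheta\in\mathcal Y$ determines a set $W(\vartheta)$ of at most $\Lambda$ unit vectors in $\mathbb R^{LP}$. For all $Y,\vartheta\in\mathcal Y$, with $\Delta=Y-\vartheta$ and $\Delta_0=0$,
\[
L|\Delta|^2\le\Lambda\max_{w\in W(\vartheta)}\Big(\sum_bw_b\Delta_{\pi_Y(b)}\Big)^2 .
\]
\end{lemma}

\begin{lemma}\label{dense}
For each level $m\le N^{1/4}$ there is an on-line procedure of fixed duration which visits each point of $G$ at most $O(N/(\lambda^2Q))$ times and satisfies $e_m^2\le\Lambda m^{5/3}/N$ for all $f\in\mathcal F$ and all admissible noise.
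\end{lemma}

\begin{proof}
We treat the two coordinates of the $d_I$ one after the other. Put $n=N/\lambda^3$. Divide the cells into fixed groups of size $g$, where $g\in[m^{1/3},2m^{1/3})$ is a power of two.

\emph{Testing one group.} Let $\theta\in[-1,1]^g$ be the coefficients of the group, and let $\vartheta$ be a nearest point of $\mathcal Y$. A \emph{window} consists of $g$ pilot slots of length $n/m$, followed by $LP$ slots of length $\ell\asymp ng/(mLP)$. Since $n\ge QLP$, we can take $\ell$ to be a multiple of $gQ/m$.

The pilot slots return $\theta_J+z_J$ for $1\le J\le g$. Let $Y\in\mathcal Y$ be nearest to this vector. Let $Y_0$, $\theta_0$ and $\bar z$ be the averages of the $\theta_J+z_J$, the $\theta_J$ and the $z_J$, respectively. In the later slot $b$ we measure the cell $\pi_Y(b)$. If $\pi_Y(b)=0$, we divide the sweeps equally among all $g$ cells. In either case the slot returns $\theta_{\pi_Y(b)}+z'_b$, where $z'_b$ is its noise. Hence the algorithm can compute
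\[
\rho_b=z'_b+\theta_{\pi_Y(b)}-Y_{\pi_Y(b)},\qquad V=|\rho|^2/L .
\]
With $\Delta$ as in Lemma \ref{check}, we have $\Delta_{\pi_Y(b)}=z'_b-\rho_b+O(|\bar z|+N^{-1})$. That lemma gives
\begin{equation}\label{cert}
|Y-\theta|^2\le\Lambda(V+\Xi),\qquad
\Xi=\frac1L\sum_{w\in W(\vartheta)}\langle w,z'\rangle^2+P\bar z^2+PN^{-2}.
\end{equation}
Each cell occurs at most once in each row, so we also have
\begin{equation}\label{resid}
V\lesssim U:=|z'|^2/L+|z|^2+P\bar z^2+gN^{-2}.
\end{equation}
For fixed $f$, the quadratic function $\Xi$ of the noise is determined by the window and the group. The function $U$ is determined by the window alone. The variances of the slots give
\[
\E\,\Xi\le\Lambda m/N,\qquad\E U\le\Lambda g^2m/N .
\]

\emph{Testing all groups.} We run rounds with $k=m/g,\,m/(2g),\dots,1$ active groups. A round has $4k$ windows. Each active group is tested in its own window, chosen from $O(\lambda)$ windows allowed to that group by Lemma \ref{hall}. Then the $\lceil k/2\rceil$ groups with the smallest $V$ retire, and their vectors $Y$ are the final estimates.

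By \eqref{resid}, a retiring group has $V\lesssim k^{-1}\sum U$, where the sum is over the $4k$ windows. Its $\Xi$ is at most the sum of $\Xi$ over all $m/g$ groups and all their allowed windows. Both sums have nonrandom index sets. Summing \eqref{cert} over the $O(\lambda)$ rounds, we find
\[
e_m^2\le\Lambda\Big(g^2+\frac mg\Big)\frac mN\le\frac{\Lambda m^{5/3}}N .
\]
A round lasts $O(n)$ steps, and a tested cell receives at most $n/m+L\ell+LP\ell/g\lesssim n/m$ points in its window. So each round visits each point of $G$ at most $O(n/Q)$ times.
\end{proof}

\begin{theorem}\label{ex}
In (H) there is an absolute constant $C$ such that
\[
N^{-4/11}\lesssim\mathcal E_0(N,N)\le N^{-11/32}(\log N)^C .
\]
The upper bound is attained by a design in which only the order of the points depends on the data.
\end{theorem}

\begin{proof}
The lower bound is Theorem \ref{barrier}. For the upper bound take $M\asymp N^{3/13}$ in \eqref{total}. On the levels $m\le N^{3/16}$, Lemma \ref{dense} gives $e_m^2\le\Lambda N^{-11/16}$. On the other levels use Algorithm \ref{alg} in (H) with $R=3$ and $n=N/\lambda^2$. Lemma \ref{screen} gives $e_m^2\le\Lambda(N^{-9/13}+N^{-11/16})$. Also $M^{-3}\asymp N^{-9/13}\le N^{-11/16}$. All levels together visit each point of $G$ at most $O(N/(\lambda Q))$ times, so the design can be completed as in Theorem \ref{upper}.
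\end{proof}

\begin{remark}
On the smaller class $\|f''\|_\infty\le1$, the term $M^{-3/2}$ in \eqref{total} for $r=0$ becomes $M^{-2}$. Lemma \ref{dense} with $M\asymp N^{3/17}$ then gives the error $\Lambda N^{-6/17}$, while Theorem \ref{barrier} still applies.
\end{remark}

\section{Conclusion}\label{concl}

With uncorrelated noise and points fixed in advance, the uniform rates of the algorithm of \cite{ZCZ} cannot be improved. A deterministic on-line choice of the points improves them by powers of $N$. For the derivative we have found the exact gain for every fixed number of stages, and the exponent approaches the Gaussian one. For the function, under a bounded indicator function, the best exponent lies between $11/32$ and $4/11$, strictly below the Gaussian value $3/8$. Its exact value remains open, and so does the question whether Theorem \ref{barrier} holds without the bound on the indicator function.

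\appendix
\section{Proof of Lemma \ref{check}}\label{app}

A \emph{type} is a pair $(\delta,t)$, where $t\le g$ is a power of two and $\delta=\pm N^{-1}(1+\lambda^{-2})^j$ with an integer $j\ge0$ and $|\delta|\le2$. There are $O(\lambda^3)$ values of $\delta$ and $O(\lambda^4)$ types.

\emph{A random row of type $(\delta,t)$.} The row has $T=t\lambda^7$ buckets with $q=\lceil\lambda^2g/t\rceil$ positions each. It is padded with empty positions to length $P=2\lambda^9g$. Put $d=2\lambda$, so that $2^d\ge q$. Make the following independent uniform choices: for each $J\le g$, a bucket and a vector $\varepsilon_J\in\{-1,1\}^d$; a shift $u\in[0,1]^d$; and the values of a function $h:\mathbb Z^d\to\{1,\dots,q\}$. The checksum of $Y$ in a bucket $B$ is
\[
K_B(Y)=\Big\lfloor u+\delta^{-1}\sum_{J\in B}\varepsilon_JY_J\Big\rfloor\in\mathbb Z^d .
\]
The index $J\in B$ claims the position $h(K_B(Y)-\varepsilon_J)$ of its bucket. We put $\pi_Y=J$ at a position claimed only by $J$, and $\pi_Y=0$ at all other positions. The vector $\vartheta$ \emph{marks} the position $h(K_B(\vartheta))$ in every bucket $B$.

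\emph{The expected score.} Fix $Y\ne\vartheta$, and let $X$ be the sum of $\Delta_{\pi_Y(b)}$ over the marked positions. Then $|X|\le\sqrt T|\Delta|$. The nonzero entries of $\Delta$ have moduli in $[N^{-1},2]$. So there is a type for which $H=\{J:1\le\Delta_J/\delta<1+\lambda^{-2}\}$ satisfies
\begin{equation}\label{type}
t\le|H|<2t,\qquad|\Delta|^2\lesssim\lambda^3t\delta^2 .
\end{equation}
Consider a row of this type. Given the buckets and the signs, $K_B(Y)-K_B(\vartheta)$ is obtained from $s=\delta^{-1}\sum_{J\in B}\varepsilon_J\Delta_J$ by rounding the coordinates independently and without bias to neighbouring integers.

Let $J\in H$, and let $B$ be its bucket. By \eqref{type}, each coordinate of $s-\varepsilon_J$ has mean square at most $\lambda^{-4}+|\Delta|^2/(T\delta^2)\lesssim\lambda^{-4}$. Hence $K_B(Y)-\varepsilon_J=K_B(\vartheta)$ except with probability $O(d\lambda^{-2})$. Another index claims the same position as $J$ with probability at most $(g/T)(2^{-d}+q^{-1})\le2\lambda^{-9}$. Thus $J$ occupies a marked position with probability at least $1/2$.

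Now let $\Delta_J/\delta<0$, and condition on the buckets. Multiply a coordinate of $K_B(Y)-K_B(\vartheta)$ by the corresponding sign in $\varepsilon_J$. The product is distributed as the unbiased rounding of a symmetric variable plus the negative number $\Delta_J/\delta$. It therefore equals $1$ with probability at most $1/2$. The coordinates are independent, so $J$ occupies a marked position with probability at most $2^{-d}+q^{-1}\le2/q$.

The remaining indices contribute nonnegative amounts to $\operatorname{sgn}(\delta)X$. By \eqref{type} and $t\le g$, we have $\sqrt g\,|\Delta|/q\lesssim\lambda^{-1/2}t|\delta|$. Consequently
\[
\E[\operatorname{sgn}(\delta)X]\ge\frac{t|\delta|}2-\frac{2\sqrt g\,|\Delta|}q\ge\frac{t|\delta|}4\gtrsim\lambda^{-5}\sqrt T\,|\Delta| .
\]

\emph{All pairs at once.} Take $L_0=g\lambda^{12}$ independent rows of every type, so that $L\le\Lambda L_0$. For a fixed pair $(Y,\vartheta)$, sum $\operatorname{sgn}(\delta)X$ over the rows of the type selected in \eqref{type}. By Hoeffding's inequality, this sum is below half its mean with probability at most $\exp(-cg\lambda^2)$. There are at most $(2N+1)^{2g}$ pairs, so one realization works for all of them. Fix it. For each type, put into $W(\vartheta)$ the indicator vector of the marked positions in the rows of that type, divided by $\sqrt{L_0T}$. One of these unit vectors satisfies $|\sum_bw_b\Delta_{\pi_Y(b)}|\gtrsim\lambda^{-5}\sqrt{L_0}\,|\Delta|$, which proves the lemma. \qed

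\begin{thebibliography}{99}
\bibitem{AMS} N. Alon, Y. Matias and M. Szegedy, \emph{The space complexity of approximating the frequency moments}, J. Comput. System Sci. \textbf{58} (1999), 137--147.
\bibitem{BG} A. Ben-Hamou and A. Guyader, \emph{On deviation probabilities in non-parametric regression with heavy-tailed noise}, arXiv:2301.10498.
\bibitem{CWN} R. Castro, R. Willett and R. Nowak, \emph{Faster rates in regression via active learning}, Adv. Neural Inf. Process. Syst. \textbf{18} (2005).
\bibitem{CC} X. Chen and T. M. Christensen, \emph{Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions}, J. Econometrics \textbf{188} (2015), 447--465.
\bibitem{CW} P. Craven and G. Wahba, \emph{Smoothing noisy data with spline functions}, Numer. Math. \textbf{31} (1978), 377--403.
\bibitem{HCN} J. Haupt, R. Castro and R. Nowak, \emph{Distilled sensing: adaptive sampling for sparse detection and estimation}, IEEE Trans. Inform. Theory \textbf{57} (2011), 6222--6235.
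\bibitem{IW} P. Indyk and D. Woodruff, \emph{Optimal approximations of the frequency moments of data streams}, Proc. 37th ACM STOC, 2005, 202--208.
\bibitem{Nem} A. Nemirovski, \emph{Topics in non-parametric statistics}, Lecture Notes in Math., vol. 1738, Springer, 2000.
\bibitem{OS} R. O'Donnell and R. Servedio, \emph{Learning monotone decision trees in polynomial time}, SIAM J. Comput. \textbf{37} (2007), 827--844.
\bibitem{Pin} M. S. Pinsker, \emph{On the complexity of a concentrator}, Proc. 7th International Teletraffic Congress, 1973.
\bibitem{Pla} L. Plaskota, \emph{Noisy information and computational complexity}, Cambridge University Press, 1996.
\bibitem{Rag} D. L. Ragozin, \emph{Error bounds for derivative estimates based on spline smoothing of exact or noisy data}, J. Approx. Theory \textbf{37} (1983), 335--355.
\bibitem{Stone} C. J. Stone, \emph{Optimal global rates of convergence for nonparametric regression}, Ann. Statist. \textbf{10} (1982), 1040--1053.
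\bibitem{Val} L. G. Valiant, \emph{Parallelism in comparison problems}, SIAM J. Comput. \textbf{4} (1975), 348--355.
\bibitem{Yang} Y. Yang, \emph{Nonparametric regression with dependent errors}, Bernoulli \textbf{7} (2001), 633--655.
\bibitem{ZCZ} J. Zhang, J. Cheng and M. Zhong, \emph{A Tikhonov regularization based algorithm for scattered data with random noise}, arXiv:2105.00747.
\end{thebibliography}

\end{document}
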